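# The Cost of Finitely Many States in Successive Refinement of Individual Sequences under Hamming Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav characterized the rate region of two-stage lossy compression of an individual sequence in the limit where the number of states, $q$, of each of the two lossless encoders grows without bound. We determine how fast this limit can be approached for a finite alphabet and Hamming distortion, at two distinct nontrivial distortion levels. For every normal sequence, if the excess rate of the first stage is $o(1/\ln q)$, then the excess sum rate is at least $(\Lambda-o(1))/\ln^2q$, where $\Lambda$ is the principal Dirichlet eigenvalue of an explicit parallelogram. This constant is achieved, on all sequences, once the first stage is allowed an excess of larger order than $1/\ln^2q$. If the first-stage excess is limited to $a/\ln^2q$, then the best constant for normal sequences is strictly larger, and for large $a$ it is $\Lambda+\Theta(a^{-1/2})$. Thus the two stages compete at second order, although the limiting region shows no conflict between them.

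## 1 Introduction

A successive refinement code describes a source in layers, so that one layer gives a coarse reproduction and two layers give a finer one. A basic question is whether the layering costs anything. For memoryless sources, the rate region was found by Rimoldi [1], and Equitz and Cover [2] showed that there is no asymptotic cost under Hamming distortion. The same holds for the dispersion term at finite block length [3]. See [4] and [5] for the general second-order theory.

Merhav [6] posed the problem for individual sequences. In his model, an unrestricted quantizer selects two reproductions, and two $q$-state machines of the kind introduced by Ziv and Lempel [7] compress them losslessly. His inner and outer bounds meet as $q\to\infty$. The direct part has overhead terms of order $\ln\ln\ln q/\ln\ln q$, and the converse does not show that a finite $q$ has any cost. Subsequent work treats encoders with no state constraint [8] and sharper Kraft inequalities [9]. Trellis source codes were analyzed in [10] and [11], and layered ones were designed in [12]. To our knowledge, the dependence of the two-stage region on the number of states has not been determined.

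In this paper, we find the leading term of this dependence for the sum rate, under Hamming distortion and with a nearly optimal first stage. The converse holds for all information lossless encoders and every normal sequence, and the direct part holds for every sequence. The constant is an eigenvalue of a planar domain, with one coordinate for each machine. We also prove a trade-off that has no single-stage counterpart. Limiting the first-stage excess to $a/\ln^2q$ raises the sum-rate constant by an amount of exact order $a^{-1/2}$, as $a\to\infty$.

The scale $1/\ln^2q$ has a known origin. Brunet and Derrida [13] predicted that keeping only $q$ particles of a branching random walk changes its speed by a term of this order. Bérard and Gouéré [14] proved it, using the killed-walk estimates of [15], which rest on [16]. We borrow the idea of a walk confined to an interval of length $\ln q$, and the use of second moments over confined paths. We claim no novelty for that one-dimensional mechanism. That a random wall can cost more than a straight one was shown, in another setting, in [17]. The contributions here are the separate constraint that each machine imposes, the resulting planar constant, a layered code that achieves it, and the trade-off between the stages.

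Section 2 sets up the model, and Section 3 collects standard tools. Section 4 contains the converse, and Section 5 the matching code.

## 2 Notation Conventions and Problem Formulation

The source and reproduction alphabets are all $\mathcal X=\mathbb Z_\alpha$, $\alpha\ge2$. We write $x^n=(x_1,\dots,x_n)$, $x_I=(x_t)_{t\in I}$, $\mathbf x=(x_1,x_2,\dots)$ and $t_+=\max\{t,0\}$. The symbol $|\cdot|$ denotes the length of a binary string, the size of a set, or the maximum norm of a planar vector. The norm of $L^2(\mathbb R^2)$ is $\|\cdot\|$. Rates are in nats, and $L=\ln q$.

The Hamming distortion levels are fixed, with
$$0<D_2<D_1<1-1/\alpha .$$
The letters $c$ and $C$ denote positive constants that depend only on $(\alpha,D_1,D_2)$ and may change from line to line.

The encoder is that of [6]. Given reproductions $\hat x^n$ and $\tilde x^n$, machine 1 emits the binary string $f_1(s_t,\hat x_t)$ at time $t$ and moves to $s_{t+1}=g_1(s_t,\hat x_t)$. Machine 2 emits $f_2(z_t,\hat x_t,\tilde x_t)$ and moves to $z_{t+1}=g_2(z_t,\hat x_t,\tilde x_t)$. Empty strings are allowed. The concatenated outputs are $f_1(s_1,\hat x^n)$ and $f_2(z_1,\hat x^n,\tilde x^n)$.

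The encoder is *information lossless* if, for every $n$:

- the initial state, output and final state of machine 1 determine $\hat x^n$;
- those of machine 2, together with $\hat x^n$, determine $\tilde x^n$.

This is the condition of [6], since the behavior of machine 1 is a function of $\hat x^n$. It passes to all reachable states, and we discard unreachable ones. Let $\mathcal E(q)$ be the class of such encoders with at most $q$ states per machine.

A pair $(R_1,R_2)$ belongs to $\mathcal R_q(\mathbf x)$ if, for all large $n$, there are an encoder in $\mathcal E(q)$ and reproductions within Hamming distances $nD_1$ and $nD_2$ of $x^n$, such that
$$nR_1\ge|f_1(s_1,\hat x^n)|\ln2,\qquad n(R_1+R_2)\ge\big(|f_1(s_1,\hat x^n)|+|f_2(z_1,\hat x^n,\tilde x^n)|\big)\ln2 .$$
The sequence $\mathbf x$ is *normal* if, for every $\ell$, the empirical distribution of its non-overlapping $\ell$-blocks tends to the uniform one.

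Let $W_i$ give mass $1-D_i$ to $0$ and spread the rest uniformly. The rate-distortion function of the uniform source is $R(D_i)=\ln\alpha-H(W_i)$. Our object of study is the least excess sum rate under a first-stage budget $\delta$:
$$\Gamma_q(\mathbf x,\delta)=\inf\{R_1+R_2-R(D_2):\ (R_1,R_2)\in\mathcal R_q(\mathbf x),\ R_1\le R(D_1)+\delta\}.$$

We next define the constant $\Lambda$. Put $\lambda_i=\ln[(\alpha-1)(1-D_i)/D_i]>0$ and
$$\iota_i(x)=\ln[\alpha W_i(x)]=R(D_i)-\lambda_i\big(1\{x\ne0\}-D_i\big).\tag{1}$$
The variance of $\iota_i$ under $W_i$ is $V_i=\lambda_i^2D_i(1-D_i)$. We have $W_1=\mu*W_2$, where $\mu$ gives mass $1-p$ to $0$, spreads the rest uniformly, and
$$p=\frac{D_1-D_2}{1-\alpha D_2/(\alpha-1)}\in(0,1).$$
For independent $Y\sim\mu$ and $N\sim W_2$, let
$$\xi(Y,N)=\big(\iota_1(Y+N),\ \iota_2(N)-\iota_1(Y+N)\big),\qquad \Sigma=\mathbb E\,\mathrm{Cov}(\xi\mid Y).$$
The mean of $\xi$ is $\bar\xi=(R(D_1),R(D_2)-R(D_1))$.

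The matrix $\Sigma$ is positive definite. Indeed, if $a_1\iota_1(y+N)+a_2\iota_2(N)$ is constant in $N$ for each $y$, then $y=0$ gives $a_1\lambda_1=-a_2\lambda_2$, and $y\neq0$ gives $a_1\lambda_1=a_2\lambda_2$. Also,
$$\Sigma_{11}<V_1,\tag{2}$$
because $\mathbb E[\xi_1\mid Y=y]$ equals $\lambda_1W_2(-y)$ plus a constant, and so depends on $y$.

With $\Omega=(0,1)^2$, define
$$\mathcal J(f)=\frac12\int\nabla f^{\top}\Sigma\,\nabla f,\qquad \Lambda=\min\{\mathcal J(f):f\in H^1_0(\Omega),\ \|f\|=1\}.$$
Equivalently, $\Lambda$ is the principal Dirichlet eigenvalue of $-\frac12\nabla^2$ on the parallelogram $\Sigma^{-1/2}\Omega$.

## 3 Background

We use four groups of standard facts.

*Kraft sums.* Any $M$ distinct binary strings satisfy $\sum2^{-|u|}\le1+\log_2M$. Fixing the initial and final states, as in [7, Lemma 2], gives
$$\sum_{s,\hat x^\ell}2^{-|f_1(s,\hat x^\ell)|}\le K_\ell,\qquad \sum_{z,\tilde x^\ell}2^{-|f_2(z,\hat x^\ell,\tilde x^\ell)|}\le K_\ell,\qquad K_\ell=q^2(1+\ell\log_2\alpha).\tag{3}$$

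*Change of measure.* The Donsker–Varadhan inequality states that
$$\mathbb E_P\,\psi\le D(P\|P')+\ln\mathbb E_{P'}e^{\psi}.\tag{4}$$
In particular, $P(\mathcal A)\ln[1/P'(\mathcal A)]\le D(P\|P')+\ln2$. Pinsker's inequality gives $|P(\mathcal A)-P'(\mathcal A)|\le\sqrt{D(P\|P')/2}$. When $P'$ is a product measure, the divergences of marginals on disjoint sets of coordinates add up to at most $D(P\|P')$.

*The principal eigenfunction.* The eigenvalue $\Lambda$ is simple and isolated, with a unit-norm eigenfunction $\phi>0$ on $\Omega$. Since $\Omega$ is convex, the extension of $\phi$ by zero is Lipschitz. Away from the corners, $\phi$ is smooth up to the boundary, and its inward normal derivative is positive by Hopf's lemma (see [18]).

Let $B_t$ be Brownian motion with covariance $t\Sigma$, and put $\mathsf P_tf(u)=\mathbb Ef(u+B_t)$. Given a closed square inside $\Omega$, the probability of staying in $\Omega$ until time $t$ and ending in that square is of order $e^{-\Lambda t}$ as $t\to\infty$, uniformly over starting points in the square.

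*Concentration.* If a subset of $\mathcal X^\ell$ has density $\omega$, then its Hamming neighborhood of radius $\sqrt{\ell\ln(1/\omega)}+\sqrt\ell$ has density at least $1/2$. This follows from the bounded differences inequality [19].

## 4 The Outer Bound

**Theorem 1.** *Let $\mathbf x$ be normal.*

*(a) If $\delta_q\ln q\to0$, then*
$$\liminf_{q\to\infty}\ \ln^2q\cdot\Gamma_q(\mathbf x,\delta_q)\ge\Lambda .$$

*(b) There is $c_0=c_0(\alpha,D_1,D_2)>0$ such that, for every $a\ge1$,*
$$\liminf_{q\to\infty}\ \ln^2q\cdot\Gamma_q\Big(\mathbf x,\frac a{\ln^2q}\Big)\ge\Lambda+\frac{c_0}{\sqrt a}.$$

**Discussion.**

1. No improvement of the direct part of [6] can make both excess rates $o(1/\ln^2q)$. This holds even though the encoder may be tailored to $\mathbf x$.

2. The converse in [6] merges the two machines into one with $q^2$ states. Confining the total information density to an interval of length $\ln q^2$ would suggest the constant $\pi^2V_2/8$. The true constant is always larger:
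$$\frac{\pi^2V_2}8+\frac{\pi^2\det\Sigma}{2V_2}\le\Lambda\le\frac{\pi^2}2\operatorname{tr}\Sigma .$$
For the upper bound, test with $\sin\pi u_1\sin\pi u_2$. For the lower bound, write $V_2\Sigma=ww^\top+(\det\Sigma)ee^\top$, where $w=\Sigma(1,1)^\top$ and $e=(1,-1)^\top$. Then use $w_1+w_2=V_2$ and the one-dimensional Poincaré inequality $\|v\cdot\nabla f\|\ge\pi|v|\,\|f\|$.

   For example, take $\alpha=2$, $D_1=1/4$ and $D_2=1/10$. Then $\Sigma=\frac{V_2}{16}\big[(1,1)^\top(1,1)+\mathrm{diag}(3,9)\big]$, and the same two arguments place $\Lambda$ between $3.25$ and $3.5$ times $\pi^2V_2/8$.

3. The covariance in $\Sigma$ is conditional on $Y$ because the code can suppress fluctuations in the composition of $\tilde x-\hat x$. Doing so makes the first-stage error differ from memoryless noise, which costs first-stage rate. Part (b) quantifies this conflict.

4. We do not know whether (a) holds under the weaker assumption $\delta_q\to0$. We also do not determine the best $c_0$.

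The proof needs an estimate for Brownian motion in a moving square. Let $\Phi$ be the standard normal distribution function. By (2), we can fix $\kappa\in(0,1)$ such that
$$p_1:=2\Phi\big(V_1^{-1/2}\big)-1\ <\ p_2:=2\Phi\big((1-\kappa)\Sigma_{11}^{-1/2}\big)-1 .$$

**Lemma 1.** *There are $c_1,\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0]$ and $\eta>0$, there are an integer $m$ and a number $K$ such that, with $\varrho=\tau/m$, for all $k$ and all $b_1,\dots,b_k\in\mathbb R^2$,*
$$\Pr\big\{B_{j\varrho}\in b_j+[0,1+\varrho]^2,\ 1\le j\le k\big\}\le Ke^{-\Psi},\qquad \Psi=\varrho\big[(\Lambda-\eta)k+c_1\sqrt\tau\,G\big].$$
*Here $G$ is the number of $j\in[1,k-m]$ with $|b_{j+m}-b_j|\ge\kappa\sqrt\tau$.*

The lemma is proved at the end of this section.

*Proof of Theorem 1.* In case (b), put $\delta_q=a/L^2$. Suppose that for some $\gamma>0$ and infinitely many $q$, the region $\mathcal R_q(\mathbf x)$ contains a pair with
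$$R_1\le R(D_1)+\delta_q,\qquad R_1+R_2\le R(D_2)+\gamma/L^2 .$$
It suffices to bound $\gamma$ from below. Limits are taken along these $q$. Set $\epsilon_1=\delta_q+L^{-3}$ and $\epsilon_2=\gamma L^{-2}+L^{-3}$. We may assume $\delta_q\ge0$.

Fix $\tau,\eta,m,\varrho$ as in Lemma 1, and fix $k\ge2m$. We use three time scales:

- a *cell* has $\nu=\lfloor\varrho L^2\rfloor$ letters;
- a *window* has $k$ cells, or $T=k\nu$ letters;
- a *frame* has $J=\lceil(L\epsilon_1+1/L)^{-1/2}\rceil$ windows.

Then $J\to\infty$, $J=O(\sqrt L)$, and $JT\epsilon_i=o(L)$ for $i=1,2$.

*Step 1: two walks and two divergences.* Let $\ell$ be a multiple of $JT$ with $\ln(2K_\ell^2)\le\ell L^{-3}$. By normality, we can take a large multiple $n$ of $\ell$ such that every $\ell$-block has frequency at most $2\alpha^{-\ell}$ in $x^n$. Take an encoder and reproductions that achieve $(R_1,R_2)$ on $x^n$.

Choose one of the $n/\ell$ blocks uniformly. Let $X,\hat X,\tilde X$ be its source and reproduction vectors, let $S,Z$ be the states at its start, and let $P$ be their joint law. Put $A_1=(S,\hat X)$ and $A_2=(A_1,Z,\tilde X)$.

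Normalize the summands in (3) to obtain distributions $Q_1(s,\hat x^\ell)$ and $Q_2(z,\tilde x^\ell\mid\hat x^\ell)$. Output lengths add along a path. Hence the conditional law of the next letter depends on the past only through the current state. Denote these laws by $Q_{1,t}(\hat x_t\mid s_t)$ and $Q_{2,t}(\tilde x_t\mid z_t,\hat x^\ell)$. Define a planar walk $U=(U_1,U_2)$, starting at the origin, with increments
$$\begin{aligned}U_1(t)-U_1(t-1)&=\iota_1(X_t-\hat X_t)+\ln Q_{1,t}(\hat X_t\mid S_t),\\ U_2(t)-U_2(t-1)&=\iota_2(X_t-\tilde X_t)-\iota_1(X_t-\hat X_t)+\ln Q_{2,t}(\tilde X_t\mid Z_t,\hat X).\end{aligned}$$
By (1), (3) and the rate and distortion constraints,
$$\begin{aligned}\mathbb E\Big[\ln Q_1+\sum_t\iota_1(X_t-\hat X_t)\Big]&\ge\ln2-\ell\epsilon_1,\\ \mathbb E\Big[\ln (Q_1Q_2)+\sum_t\iota_2(X_t-\tilde X_t)\Big]&\ge\ln2-\ell\epsilon_2.\end{aligned}\tag{5}$$
Omitting the probabilities of the initial states only increases the left sides, so
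$$\mathbb EU_1(\ell)\ge-\ell\epsilon_1,\qquad\mathbb E[U_1(\ell)+U_2(\ell)]\ge-\ell\epsilon_2.\tag{6}$$

We compare $P$ with two reference laws. Under $P_1$, the variable $A_1$ keeps its law, and $X-\hat X$ is independent of it and i.i.d. $W_1$. Under $P_2$, the variable $A_2$ keeps its law, and $X-\tilde X$ is independent of it and i.i.d. $W_2$. Let $\Delta_i(I)$ be the divergence between the laws of $(X_I,A_i)$ under $P$ and under $P_i$.

Replacing the reference law of $A_1$ by $Q_1$, or that of $A_2$ by $Q_1Q_2$, can only increase the divergence. Since $P(x,a_i)\le2\alpha^{-\ell}$, (5) gives $\Delta_i([1,\ell])\le\ell\epsilon_i$. Consequently, for any family of disjoint intervals,
$$\sum_I\Delta_i(I)\le\ell\epsilon_i,\qquad i=1,2.\tag{7}$$

*Step 2: each machine confines its own coordinate.* For a frame $F$, let $M_i$ be the largest rise $U_i(t')-U_i(t)$, $t\le t'$, within $F$. Summing over all times, starting states and paths of machine 2,
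$$e^{M_2}\le\Theta:=\sum_{t\le t'}\ \sum_{z_{t+1}}\ \sum_{\tilde x_{t+1},\dots,\tilde x_{t'}}\ \prod_{j=t+1}^{t'}Q_{2,j}(\tilde x_j\mid z_j,\hat X)\frac{W_2(X_j-\tilde x_j)}{W_1(X_j-\hat X_j)} .$$
The variable $\Theta$ is a function of $(X_F,A_1)$, and its $P_1$-mean is at most $(JT+1)^2q$. Applying (4) to $\ln(1+\Theta/q)$ yields
$$\mathbb E(M_2-L)_+\le\Delta_1(F)+O(\ln L).$$
For machine 1, the corresponding sum of the products $\prod_jQ_{1,j}(\hat x_j\mid s_j)\,\alpha W_1(X_j-\hat x_j)$ depends only on $X$. Its mean is at most $(JT+1)^2q$ under the uniform law, and at most twice that under $P$. So $\mathbb E(M_1-L)_+=O(\ln L)$ by Jensen's inequality.

From now on, expectations and probabilities also average over the frame or window. By (7), $\mathbb E(M_i-L)_+=o(L)$ for both $i$.

Let $\underline U_i(t)$ be the running minimum of $U_i$ since the start of the frame. On a window from time $t$ to time $t'$,
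$$\underline U_i(t')\le U_i\le\underline U_i(t)+M_i .$$
The decrements $\underline U_i(t)-\underline U_i(t')$ of the $J$ windows add up to at most $M_i$ plus the net fall of $U_i$ over the frame. By (6), the mean net fall is at most $JT\epsilon_1$ for $U_1$, and at most $JT\epsilon_2+\mathbb EM_1$ for $U_2$. Both are $O(L)$. Therefore the oscillation over a window satisfies
$$\mathbb E(\operatorname{osc}U_i-L)_+\le o(L)+O(L/J)=o(L).$$
Let $\mathcal C$ be the event that both oscillations are at most $(1+\varrho/2)L$. We have shown that $P(\mathcal C)\to1$.

*Step 3: the cost of confinement.* Let $\hat\mu$ be the type of $Y=\tilde X-\hat X$ in a cell. The type of $X-\hat X$ in the cell concentrates around $W_1$ under $P_1$, and around $\hat\mu*W_2$ under $P_2$. By Hoeffding's inequality, any fixed deviation has probability exponentially small in $\nu$. By (7), the mean divergences per cell are $o(\nu)$. Thus (4) shows that $\hat\mu*W_2\to W_1$ in $P$-probability. Convolution with $W_2$ is invertible, so $\hat\mu\to\mu$ in probability.

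Call $A_2$ *regular* in a window if $\hat\mu$ is within $o(1)$ of $\mu$ in all $k$ cells. We let this tolerance vanish slowly enough that regularity has probability tending to one.

For a window starting at time $t$, write
$$\frac{U(t+j\nu)-U(t)}L=\Xi_j-b_j,\qquad1\le j\le k,$$
where $-b_j$ is the conditional mean given $A_2$ under $P_2$. Given $A_2$, the increments of $U$ under $P_2$ are deterministic terms plus $\xi(Y_i,N_i)$, with independent $N_i\sim W_2$. For regular $A_2$, Lindeberg's theorem shows that $(\Xi_j)$ converges in law to $(B_{j\varrho})$. The limit has a density, so the convergence is uniform over products of intervals. It is also uniform over regular $A_2$, since it holds along every sequence of regular values.

On $\mathcal C$, all the points $\Xi_j-b_j$ lie in one of finitely many fixed translates of $[0,1+\varrho]^2$. The number of translates depends only on $\varrho$. Since $\Psi$ is bounded for fixed $k$, Lemma 1 gives
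$$P_2(\mathcal C\mid A_2)\le K'e^{-\Psi}$$
for regular $A_2$ and large $q$, with $K'$ independent of $k$.

Apply (4) to $\Psi\cdot1\{\mathcal C,\ A_2\text{ regular}\}$, and average over windows using (7). We obtain $\mathbb E\Psi\le T\epsilon_2+\ln(1+K')+o(1)$, that is,
$$\gamma\ge\Lambda-\eta+c_1\sqrt\tau\,\frac{\mathbb EG}k-\frac{\ln(1+K')}{k\varrho}-o(1).\tag{8}$$
Letting $q\to\infty$, then $k\to\infty$, and then $\eta\to0$ proves (a).

*Step 4: an efficient first stage forces the square to move.* Now $L^2\epsilon_1\to a$. By taking $c_0\le1$, we may assume $\gamma\le\Lambda+1$.

Consider the intervals formed by cells $j+1,\dots,j+m$ of a window, for $1\le j\le k-m$. There are at least $\ell/(2\nu)$ of them, and they split into $m$ families of disjoint intervals. By (7), the average of $\Delta_i$ over them is at most $2\tau L^2\epsilon_i$. Choose one uniformly, and define
$$\mathcal F_1=\big\{|(\Xi_{j+m}-\Xi_j)_1-(b_{j+m}-b_j)_1|\le\sqrt\tau\big\},\qquad\mathcal F_2=\big\{|(\Xi_{j+m}-\Xi_j)_1|\le(1-\kappa)\sqrt\tau\big\}.$$

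The event $\mathcal F_1$ concerns the increment of $U_1/L$, so it depends only on $A_1$ and the source letters in the interval. Under $P_1$, given $A_1$, this increment is asymptotically normal with variance $V_1\tau$. Whatever its mean, $P_1(\mathcal F_1)\le p_1+o(1)$. By Step 3, $P_2(\mathcal F_2)\to p_2$.

On $\mathcal F_2\setminus\mathcal F_1$ we have $|b_{j+m}-b_j|\ge\kappa\sqrt\tau$. Pinsker's and Jensen's inequalities therefore give
$$P\big\{|b_{j+m}-b_j|\ge\kappa\sqrt\tau\big\}\ge p_2-p_1-\sqrt{\tau a}-\sqrt{\tau\gamma}-o(1).$$
Take $\tau=\tau_1/a$, where $\tau_1\le\tau_0$ satisfies $\sqrt{\tau_1}\,(1+\sqrt{\Lambda+1})\le(p_2-p_1)/2$. Then $\mathbb EG/k\ge(p_2-p_1)/4-o(1)$. The same limits in (8) prove (b). ∎

*Proof of Lemma 1.* We first show that two densities separated by a shift of the square cannot both have nearly minimal energy.

*Claim.* There are $\zeta\in(0,1]$ and $c_2,\tau_0>0$ such that the following holds. Let $\tau\le\tau_0$ and $|b|\ge\kappa\sqrt\tau$. Let $f\in H_0^1(\Omega)$ and $g\in H_0^1(\Omega+b)$ be nonnegative, with unit norms and $g\le(1+\zeta)\mathsf P_\tau f$. Then
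$$e:=\mathcal J(f)+\mathcal J(g)-2\Lambda\ge2c_2\sqrt\tau.\tag{9}$$

Put $\phi_b=\phi(\cdot-b)$, $r=f-\phi$ and $r'=g-\phi_b$. Write $f=t\phi+f^\perp$ with $f^\perp$ orthogonal to $\phi$, and note that $0\le t\le1$. The spectral gap gives $\mathcal J(f^\perp)\le Ce$, and we have $1-t\le\|f^\perp\|$. Thus $r$ has $H^1$ norm at most $C\sqrt e$, and likewise for $r'$. The hypothesis implies
$$\phi_b-(1+\zeta)\mathsf P_\tau\phi\le2|\mathsf P_\tau r|+|r'|.\tag{10}$$

Let $d=|b|$, and suppose that the first coordinate of $b$ is $-d$. The other three cases use the other sides of the square. Consider the rectangle
$$\Pi=[\omega d,2\omega d]\times[1/3,2/3],$$
with a large constant $\omega$. On the segment $\{0\}\times[1/4,3/4]$, the derivative $\partial_1\phi$ is bounded below by a positive constant and $\partial_2\phi=0$. Hence there is $c_3>0$, independent of $\omega$, such that $\phi_b-\phi\ge3c_3d$ on $\Pi$ whenever $d\le d_0(\omega)$.

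Assume first that $d\le d_0(\omega)$. The killed Brownian semigroup multiplies $\phi$ by $e^{-\Lambda\tau}$. The strong Markov property, the Lipschitz bound and Doob's inequality then give, for $u\in\Pi$,
$$\mathsf P_\tau\phi(u)\le\phi(u)+C\sqrt\tau\,\Pr\{u+B\text{ leaves }\Omega\text{ by time }\tau\}\le\phi(u)+Cd/\omega^2 .$$
Choose $\omega$ so that the last term is at most $c_3d$. Since $\phi\le C\omega d$ on $\Pi$, we can then choose $\zeta$ so that $\zeta\mathsf P_\tau\phi\le c_3d$ there. The left side of (10) is now at least $c_3d$ on $\Pi$, so its $L^2(\Pi)$ norm is at least $cd^{3/2}$.

On the other hand, $r$ vanishes for $u_1<0$, so its norm on $\{u_1\le t\}$ is at most $t_+\|\nabla r\|$. By Minkowski's inequality,
$$\|\mathsf P_\tau r\|_{L^2(\Pi)}\le(2\omega d+\mathbb E|B_\tau|)\|\nabla r\|\le Cd\sqrt e .$$
The same bound holds for $r'$, which vanishes for $u_1<-d$. Therefore $e\ge cd\ge c\kappa\sqrt\tau$.

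Next assume $d>d_0$. The quantity $\|(\phi_b-\phi)_+\|$ is continuous in $b$, positive for $b\ne0$, and equal to $1$ for $|b|\ge1$. It is therefore bounded below for $|b|\geq d_0$. After decreasing $\zeta$ and $\tau_0$, (10) gives $e\ge c$. This proves the claim.

We now pass to discrete time. For $\|f\|=1$, let
$$\mathcal J_\varrho(f)=\frac{1-\|\mathsf P_\varrho f\|^2}{2\varrho}=\int\frac{1-e^{-\varrho w^\top\Sigma w}}{2\varrho}\,|\hat f(w)|^2\,dw ,$$
where $\hat f$ is the unitary Fourier transform.

Suppose that $\varrho\to0$ along a sequence of such functions with uniformly bounded supports and bounded $\mathcal J_\varrho$. Their Fourier mass outside radius $R$ is $O(R^{-2}+\varrho)$, so a subsequence converges in $L^2$. By Fatou's lemma, the limit satisfies $\mathcal J\le\liminf\mathcal J_\varrho$. Also, an $H^1(\mathbb R^2)$ function that vanishes outside a square belongs to $H^1_0$ of that square.

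Arguing by contradiction, we conclude that for fixed $\tau,\eta$ and large $m$:

(i) $\mathcal J_\varrho(f)\ge\Lambda-\eta$ for every unit-norm $f$ supported in a translate of $[0,1+\varrho]^2$;

(ii) the claim holds for $L^2$ functions on these larger squares, with $\mathcal J_\varrho$ in place of $\mathcal J$, and with $c_2\sqrt\tau$ on the right of (9).

In (ii) the shifts stay bounded, as the compactness argument requires, because $g\le2\mathsf P_\tau f$ and $\|g\|=1$.

Let $h_j$ be the density of $B_{j\varrho}$ restricted to the event that the first $j$ constraints hold. Then $h_{j+1}\le\mathsf P_\varrho h_j$, the norm $\|h_1\|$ is bounded in terms of $\varrho$, and the probability in the lemma is at most $(1+\varrho)\|h_k\|$. By (i),
$$e_j:=\ln\frac{\|h_j\|}{\|h_{j+1}\|}-(\Lambda-\eta)\varrho\ \ge\ \varrho\Big[\mathcal J_\varrho\Big(\frac{h_j}{\|h_j\|}\Big)-\Lambda+\eta\Big]\ \ge\ 0 .$$

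Take an index $j<k-m$ counted by $G$. If $\|h_j\|\le(1+\zeta)\|h_{j+m}\|$, then (ii) gives $e_j+e_{j+m}\ge c_2\varrho\sqrt\tau$. Otherwise, for $\tau_0$ small,
$$e_j+\dots+e_{j+m-1}\ge\ln(1+\zeta)-\Lambda\tau\ge c_2\tau^{3/2}.$$
In both cases,
$$e_j+e_{j+m}+\frac1m\sum_{i=j}^{j+m-1}e_i\ge c_2\varrho\sqrt\tau .$$
Summing over these $j$ gives $3\sum_ie_i\ge c_2\varrho\sqrt\tau\,(G-1)$. The lemma follows with $c_1=c_2/3$. ∎

## 5 A Matching Inner Bound

**Theorem 2.** *There are $a_0$ and $C_0$, depending only on $(\alpha,D_1,D_2)$, with the following property. For every $a\ge a_0$ and all sufficiently large $q$, a single encoder in $\mathcal E(q)$ achieves, for every infinite sequence $\mathbf x$,*
$$R_1=R(D_1)+\frac a{\ln^2q},\qquad R_1+R_2=R(D_2)+\frac{\Lambda+C_0/\sqrt a}{\ln^2q}.$$

Together with Theorem 1(b), this shows that $a^{-1/2}$ is the exact order of the trade-off. Letting $a\to\infty$ and using Theorem 1(a) gives the following.

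**Corollary.** *If $\delta_q\ln^2q\to\infty$ and $\delta_q\ln q\to0$, then for every normal $\mathbf x$,*
$$\lim_{q\to\infty}\ln^2q\cdot\Gamma_q(\mathbf x,\delta_q)=\lim_{q\to\infty}\ln^2q\cdot\sup_{\mathbf x'}\Gamma_q(\mathbf x',\delta_q)=\Lambda .$$

*Proof of Theorem 2.* We superpose two random trellises, one for $\hat x$ and one for $y=\tilde x-\hat x$. Fix a small $\varepsilon>0$. All estimates hold for $q$ large enough in terms of $\varepsilon$, but $c$ and $C$ do not depend on $\varepsilon$.

*Step 1: a refinement law with nearly constant composition.* Put $\beta=\varepsilon L$ and $\varphi(\sigma)=(1-\sigma^2/\beta^2)_+^2$. Define the counter
$$\sigma_t=\sum_{i\le t}\big(1\{y_i\ne0\}-p\big).$$
Let $Q$ draw each letter, given the current counter, according to
$$Q(y\mid\sigma)=\mu(y)\,\varphi\big(\sigma+1\{y\ne0\}-p\big)\big/\bar\varphi(\sigma),$$
where $\bar\varphi$ is the normalizing factor. Call a sequence *admissible* if $|\sigma_t|<\beta$ throughout. The law $Q$ produces only admissible sequences.

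For $|\sigma|<\beta$, we claim that
$$\bar\varphi(\sigma)\ge e^{-C/\beta^2}\varphi(\sigma)\qquad\text{and}\qquad\bar\varphi(\sigma)\ge c/\beta^2 .$$
Let $\psi=1-\sigma^2/\beta^2$, and let $\psi'$ be its value after one step drawn from $\mu$. The inequality $(\psi')_+^2\ge\psi^2+2\psi(\psi'-\psi)+(\psi'-\psi)_+^2$ gives
$$\bar\varphi\ge\psi^2-2\psi/\beta^2+\mathbb E(\psi'-\psi)_+^2 .$$
If $|\sigma|\le\beta/2$, then $\psi\ge3/4$, and both claims follow. Otherwise, the step towards zero makes the last term at least $2c/\beta^2$, and we use $2\psi\le c+\psi^2/c$.

By telescoping, for every interval $I$ and every admissible initial counter,
$$Q(y_I\mid\sigma)\le L^3e^{\theta'|I|}\prod_{t\in I}\mu(y_t),\qquad\theta'=\frac C{\varepsilon^2L^2}.\tag{11}$$

*Step 2: confined noise.* Fix an admissible $y$, and let the $N_t$ be i.i.d. $W_2$. The law of $\xi(y_t,N_t)$ depends only on whether $y_t=0$. Hence, for a fixed vector $v$,
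$$\sum_{i\le t}\big[\xi(y_i,N_i)-\bar\xi\big]=v\sigma_t+\Xi_t .$$
Here $\Xi$ has bounded, independent, centered increments, and its covariance over any $t$ steps is $t\Sigma+O(L)$. Set
$$C_1=2+2|v|,\qquad r=\tfrac12-C_1\varepsilon,\qquad\theta=\frac1{L^2}\Big[\frac\Lambda{(2r)^2}+\varepsilon\Big].$$

Let $h=\lceil\sqrt L\rceil$. Divide time into *epochs* of length $T=h\lceil t_0L^2/h\rceil$, where $t_0=t_0(\varepsilon)$ is large. Call an epoch *good* if:

- $|\Xi_t|<rL$ throughout it;
- $|\Xi_t|<rL/2$ at its end;
- $|\Xi_{t'}-\Xi_t|\le\varepsilon L$ whenever $t,t'$ lie in it (endpoints included) and $|t'-t|\le L^{3/2}$.

Let $\pi_e$ be the probability that epoch $e$ is good, given $y$ and a past in which all epochs were good. The third condition has probability tending to one, by Hoeffding's inequality. For the first two, apply the invariance principle and the Brownian estimate of Section 3, scaled to a square of side $2r$. These two conditions define an open set of paths, and the starting points range over a compact set. So, for $t_0$ large enough, $\pi_e\ge e^{-\theta T}$ uniformly in $y$ and the past.

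Let $\chi_e=1/\pi_e$ if epochs $1,\dots,e$ are good, and $\chi_e=0$ otherwise. Take the block length $\ell=T\lceil L^4\rceil$, and put $\chi(y,N)=\prod_e\chi_e$. Then $\chi_e\le e^{\theta T}=O(1)$. For each admissible $y$, the function $\chi(y,N)\prod_tW_2(N_t)$ is a probability distribution in $N$.

Write $\xi_i(I)=\sum_{t\in I}\xi_i(y_t,N_t)$. If $\chi>0$, then every interval $I$ satisfies
$$\big|\xi_i(I)-\bar\xi_i|I|\big|\le[1-(C_1+2)\varepsilon]L,\qquad i=1,2,\tag{12}$$
$$\xi_2(I)\ge\theta'|I|-C_1\varepsilon L.\tag{13}$$
Inequality (12) follows from the first condition and $|\sigma_t|<\varepsilon L$. Since $\bar\xi_2>0$, inequality (13) follows from the third condition when $|I|\le L^{3/2}$, and from (12) otherwise.

*Step 3: the trellises.* Set
$$M=\lceil e^{(1-\varepsilon)L}\rceil,\qquad r_1=\bar\xi_1+\theta+\theta',\qquad r_2=\bar\xi_2-\theta' .$$
Divide the block into *sections* of $h$ letters. In section $j$, each state of trellis $i$ has $2^{k_{i,j}}$ numbered branches, where
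$$k_{i,j}=\lceil jhr_i/\ln2\rceil-\lceil(j-1)hr_i/\ln2\rceil .$$

Trellis 1 has $M$ states. Each branch has a uniform label in $\mathcal X^h$ and a uniform next state. Trellis 2 has states $(z,\sigma)$, with $1\le z\le M$ and $\sigma$ an admissible counter value. Each of its branches has a label drawn from $Q(\cdot\mid\sigma)$ and a uniform next $z$, and the counter is updated by the label. All these choices are independent, and the initial states are fixed.

A *message* $w$ specifies a branch number in each section of each trellis. It determines label sequences $\hat x^\ell$ and $y^\ell$, and we put $\tilde x=\hat x+y$. Fix $x^\ell$, let $N=x-\tilde x$, and give the message the weight
$$F(w)=\chi(y,N)\prod_{t=1}^\ell\alpha W_2(N_t).$$
Let $\bar F$ be the average of $F$ over all messages. Along any one message, $y\sim Q$ and $N$ is uniform and independent of $y$. Hence $\mathbb E\bar F=1$.

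*Step 4: the second moment.* We show that $\mathbb E\bar F^2\le2M^2$. Let $w,w'$ be independent uniform messages. Condition on $w$ and on the labels and next states of its branches, assuming $F(w)>0$. It suffices to bound the conditional mean of $F(w')$ by $2M^2$. Below, $\hat x$ and $\xi$ refer to $w$.

Let $\mathcal A$ be the union of the sections in which the two messages use the same branch of trellis 1. Define $\mathcal B$ similarly for trellis 2. A *run* is a maximal interval. Let $u$ be the number of runs of $\mathcal A$ plus that of $\mathcal B$. Each of $\mathcal A\setminus\mathcal B$ and $\mathcal B\setminus\mathcal A$ has at most $u$ runs.

An unshared branch has a fresh label and a fresh next state. To start a run after the first section, a fresh next state must equal that of $w$, which has probability at most $1/M$. Along a run $I$ in trellis $i$, the branch numbers must agree, which has probability at most $2e^{-r_i|I|}$. Thus the joint probability of a given pattern $(\mathcal A,\mathcal B)$ and given labels $(\hat x',y')$ is at most
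$$M^2\Big(\frac2M\Big)^ue^{-r_1|\mathcal A|-r_2|\mathcal B|}\ \prod_{t\notin\mathcal A}\frac1\alpha\ \prod_{t\notin\mathcal B}Q(y'_t\mid\sigma'_{t-1}).\tag{14}$$
It vanishes unless $y'$ is admissible and the labels agree with those of $w$ on shared branches.

Multiply (14) by $F(w')$ and sum over the labels, backwards in time, in two passes.

First fix $y'$ and sum over $\hat x'$ outside $\mathcal A$. Each epoch disjoint from $\mathcal A$ contributes at most $1$, by the definition of $\chi_e$. At most $|\mathcal A|/T+2u$ epochs meet $\mathcal A$, and in these we use $\chi_e\le e^{\theta T}$. What remains of $F(w')\prod_{t\notin\mathcal A}\alpha^{-1}$ is at most
$$e^{\theta|\mathcal A|+2u\theta T}\prod_{t\in\mathcal A}\alpha W_2(x_t-\hat x_t-y'_t).$$

Next sum over $y'$ outside $\mathcal B$. By (11) and $\mu*W_2=W_1$, a run $I$ of $\mathcal A\setminus\mathcal B$ contributes at most $L^3e^{\theta'|I|+\xi_1(I)}$, whatever its initial counter. Letters outside $\mathcal A\cup\mathcal B$ contribute at most $1$. The set $\mathcal A\cap\mathcal B$ contributes $e^{\xi_1(\mathcal A\cap\mathcal B)+\xi_2(\mathcal A\cap\mathcal B)}$.

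Substituting $r_1$ and $r_2$, the pattern contributes at most
$$M^2\Big(\frac{2L^3e^{2\theta T}}M\Big)^u\exp\Big\{\big[\xi_1(\mathcal A)-\bar\xi_1|\mathcal A|\big]+\big[\xi_2(\mathcal B)-\bar\xi_2|\mathcal B|\big]-\big[\xi_2(\mathcal B\setminus\mathcal A)-\theta'|\mathcal B\setminus\mathcal A|\big]\Big\}.$$
By (12) and (13), the exponent is at most $u(1-2\varepsilon)L$. The contribution is therefore at most $M^2e^{-u\varepsilon L/2}$. A run can be placed in at most $\ell^2$ ways, so the sum over all patterns is at most
$$M^2\big(1-\ell^2e^{-\varepsilon L/2}\big)^{-2}\le2M^2 .$$

*Step 5: unambiguous branches.* The machines must recognize a branch from its label. Call a branch *valid* if its number is not the all-ones word and no other branch leaving the same state has the same label. Let $\bar F_0$ be $\bar F$ with the weight of every message that uses an invalid branch set to zero.

Then $1-\mathbb E\bar F_0$ is the probability that $w$ uses an invalid branch, under the law tilted by $F(w)$. Under this law, $y\sim Q$, the branch numbers are uniform, and the branches off the path keep their original laws. In a given section:

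- The all-ones number has probability at most $e^{-ch}$.
- A repeated label in trellis 1 has probability at most $2^{k_{1,j}}\alpha^{-h}\le e^{-ch}$, since $R(D_1)<\ln\alpha$.
- In trellis 2, note that $\bar\xi_2=I(Y;Y+N)<H(\mu)$, and pick $H'$ strictly between them. By (11) and Hoeffding's inequality, the label has $\mu^h$-probability at most $e^{-hH'}$, except with probability $2L^3e^{-ch}$. For such a label, a repetition has probability at most $2^{k_{2,j}}\cdot2L^3e^{-hH'}\le e^{-ch}$.

Since $\ell$ is polynomial in $L$, a union bound gives $\mathbb E\bar F_0\ge1/2$. By the Cauchy–Schwarz inequality, $\Pr\{\bar F_0>0\}\ge1/(8M^2)$ for every $x^\ell$.

Fix trellises for which $\bar F_0>0$ on at least this fraction of $\mathcal X^\ell$. By (1) and (12), each of these blocks has a valid message with distortions at most $\ell D_i+CL$. By concentration, half of all blocks have one with distortions at most $\ell D_i+C\sqrt{\ell L}$. A random choice shows that $\lceil\ell\log_2\alpha\rceil+1$ translates of this half cover $\mathcal X^\ell$. Fix such translates. Each translation is applied to both reproductions, so it leaves $y$ unchanged.

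*Step 6: the machines.* The code is periodic, and a period has three parts:

- a header of $O(\ln\ell)$ letters, in which $\hat x$ spells the index of the translate;
- $\ell$ letters reproduced by the translated trellises;
- $\lceil L^{15/4}\rceil$ letters reproduced exactly at both stages.

Since $\sqrt{\ell L}=O(L^{7/2})$, the third part brings both average distortions strictly below their limits. Both machines send the first and third parts uncoded. This adds $O(L^{15/4}/\ell)=o(L^{-2})$ to the rates.

Each machine stores the position in the period, the header, its trellis state, and the part of the current section read so far. Machine 1 works with $\hat x$ after removing the translation, and machine 2 works with $\tilde x-\hat x$. At the end of a section, if the word read is the label of a valid branch, the machine emits the number of that branch and follows it. Otherwise it emits the all-ones word followed by the uncoded section, and follows the first branch.

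These outputs form a prefix code in each state, and the final state holds any unfinished section. The encoder is therefore information lossless on all inputs. Each machine has at most $L^{O(1)}\alpha^hM\le q$ states. An incomplete last period is negligible for long inputs.

The excess rates are at most $\theta+\theta'+o(L^{-2})$ at the first stage and $\theta+o(L^{-2})$ in total. For small $\varepsilon$ and large $q$, these are strictly less than $C_2/(\varepsilon L)^2$ and $(\Lambda+C_2\varepsilon)/L^2$, respectively, for a constant $C_2$. Taking $\varepsilon=\sqrt{C_2/a}$ completes the proof. ∎
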